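# On the Worst-Case 2-Norm Error and Convergence Rate of the Gauss–Seidel Method for Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Gauss–Seidel method, that is, cyclic coordinate descent with exact line searches, for strictly convex quadratic functions of $n\ge2$ variables whose Hessian has unit diagonal. The largest factor by which the 2-norm of the error can grow is of order $n\log n$. Starting at unit distance from the minimizer, the largest objective error after $k$ sweeps is of order $\min\{n,\,n^{5/2}/k\}$. Both estimates are independent of the condition number and sharp up to absolute constants. We also find the sharp orders for blocks of equal size with identity diagonal blocks, and for the residual of the cyclic Kaczmarz method on normalized consistent systems.

**Keywords:** Gauss–Seidel, coordinate descent, exact line search, Kaczmarz method, worst-case convergence.

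## 1 Introduction

Consider the minimization of

$$f(x)=g^Tx+\tfrac12x^THx,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $H$ is symmetric positive definite with condition number $\kappa$, and let $x^*$ be the minimizer. Divide the variables into $p$ blocks of size $d$, so that $n=pd$. One sweep of the Gauss–Seidel method minimizes $f$ exactly over blocks $1,\dots,p$ in turn. We write $x_k$ for the point reached after $k$ sweeps. The classical method is the case $d=1$.

The method is invariant under linear changes of variables within each block, so distances are meaningful only after a normalization. We assume throughout that

$$H_{ii}=I,\qquad i=1,\dots,p. \tag{1.2}$$

For a general $H$, our results apply in the norm defined by its block diagonal. The symbol $\|\cdot\|$ denotes the 2-norm, and $\|v\|_H^2=v^THv$.

Any descent method reduces the $H$-norm of the error. For the 2-norm this gives only $\|x_k-x^*\|\le\sqrt\kappa\,\|x_0-x^*\|$. Two classical methods with exact line searches do much better. Hestenes and Stiefel (1952) showed that the 2-norm error of conjugate gradients is monotone, and Yuan (2010) proved that steepest descent contracts it by a factor smaller than $(\kappa-1)/(\kappa+1/\sqrt{2\kappa})$ when $\kappa>1$. By a standard argument, Yuan's theorem gives steepest descent the bound

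$$f(x_k)-f(x^*)\le \frac{2\|H\|}{k}\|x_0-x^*\|^2\le\frac{2n}{k}\|x_0-x^*\|^2, \tag{1.3}$$

in which $\kappa$ does not appear.

For the Gauss–Seidel method, the linear rate in the $H$-norm is well understood; see Oswald (1994), Oswald and Zhou (2017), and Sun and Ye (2021). The $O(1/k)$ bounds of Beck and Tetruashvili (2013) and Sun and Hong (2015) involve the radius $R_0$ of the initial level set. In our setting, the latter bound is $O(\|H\|^2\log^2(2n)R_0^2/k)$. This radius can equal $\sqrt\kappa\,\|x_0-x^*\|$, so the condition number is still present. Saha and Tewari (2013) obtained a bound in the initial distance under additional isotonicity assumptions.

The closest results concern cyclic projections, which are dual to our problem. Reich and Zalas (2023) proved polynomial rates for them. Evron et al. (2022) and Swartworth et al. (2023) studied the dependence on the number of subspaces, in connection with forgetting in continual learning. In our notation, for $k\ge p$ and with no restriction on $d$, their results place the worst objective error from unit distance between the orders $p^2/k$ and $p^3/k$. We know of no earlier result that closes this gap, or that bounds the growth of the 2-norm error uniformly in $H$ and $k$.

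Our aim is to determine

$$D(p,d,k)=\sup\frac{\|x_k-x^*\|}{\|x_0-x^*\|},\qquad F(p,d,k)=\sup\frac{f(x_k)-f(x^*)}{\|x_0-x^*\|^2}, \tag{1.4}$$

where the suprema are over all problems (1.1)–(1.2) and all $x_0\ne x^*$. We find both quantities up to absolute constants for all $p\ge2$ and $d,k\ge1$. For the classical method,

$$\sup_kD(n,1,k)\asymp n\log n,\qquad F(n,1,k)\asymp\min\Big\{n,\frac{n^{5/2}}k\Big\}. \tag{1.5}$$

Here $\asymp$ means equality up to positive absolute constants, and $c,C$ will denote such constants. In particular, $R_0$ cannot simply be replaced by the initial distance in the bound of Sun and Hong.

Section 2 expresses the problem in terms of matrices and of projections. Section 3 gives the upper bounds. In Section 4 we build examples out of two dimensional subspaces. The main theorem and its consequences are in Section 5, and Section 6 contains some closing remarks.

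## 2 Reformulation

Let $M$ be the lower triangular part of $H$, including the diagonal. By (1.2), $M$ has unit diagonal and

$$M+M^T=H+I. \tag{2.1}$$

Every block of $H$ has norm at most one, so $\|H\|\le p$ and $\|M\|\le p$. The errors $e_k=x_k-x^*$ satisfy

$$e_{k+1}=Ge_k=e_k-s_k,\qquad G=I-M^{-1}H,\qquad Ms_k=He_k. \tag{2.2}$$

Put $E_k=\|e_k\|_H^2=2(f(x_k)-f(x^*))$. Expanding $\|e_k-s_k\|_H^2$ and using (2.1) gives $E_k-E_{k+1}=\|s_k\|^2$. If $\lambda$ is the smallest eigenvalue of $H$, it follows that

$$E_{k+1}\le(1-\lambda/p^2)E_k,\qquad E_k=\sum_{j\ge k}\|s_j\|^2. \tag{2.3}$$

We have $D=\sup_H\|G^k\|$ and $2F=\sup_H\|H^{1/2}G^k\|^2$. These norms are continuous in $H$, and $(1-t)H+tI$ satisfies (1.2) whenever $H$ does. Hence positive semidefinite matrices may be admitted without changing the suprema.

Such matrices are exactly those of the form $H=A^TA$, where $A=[A_1,\dots,A_p]$ and each $A_i$ has $d$ orthonormal columns. For an error vector $e$, put $y=Ae$, so that $\|y\|=\|e\|_H$. Minimization over block $i$ is the update

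$$e^{(i)}\leftarrow e^{(i)}-A_i^Ty,\qquad y\leftarrow(I-A_iA_i^T)y. \tag{2.4}$$

Two freedoms will be useful in constructing examples.

* We may use fewer than $p$ blocks, or fewer than $d$ columns in a block. The missing columns are chosen orthogonal to everything else, with zero initial error.
* We may use complex vectors at the cost of doubling the number of blocks. Under the real part of the inner product, the real spans of the columns of $A_i$ and of $\mathrm iA_i$ are orthogonal. One complex update, with $A_i^*$ in place of $A_i^T$, is therefore two consecutive real updates.

As a first example, take $H=\begin{pmatrix}1&\beta\\ \beta&1\end{pmatrix}$ and $e_0=(0,1)^T$. Then $e_k=(-\beta^{2k-1},\beta^{2k})^T$ and $E_k=\beta^{4k-2}(1-\beta^2)$. The choices $\beta=1$ and $\beta^2=1-1/(2k)$ show that, for $p\ge2$,

$$D\ge1,\qquad F\ge c/k. \tag{2.5}$$

Let $\Delta(p,d,k)$ be the supremum of $\|e_k-e_0\|/\|e_0\|$. For $p\ge2$,

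$$\Delta\le D+1\le2D. \tag{2.6}$$

Finally, repeat each $A_i$ consecutively $t$ times, and give each copy the initial error $e_0^{(i)}/t$. The vectors $y$ are unchanged, and only the first copy of each block ever moves. Thus $\|e_k-e_0\|$ is unchanged while $\|e_0\|$ is divided by $\sqrt t$. Consequently

$$\Delta(p,d,k)\ge\sqrt t\,\Delta(p',d,k)\qquad\text{if }p\ge tp'. \tag{2.7}$$

## 3 Upper Bounds

In this section $H$ is positive definite. We write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $M$, with $\sigma_j=0$ for $j>n$. The first lemma is a form of the classical weak-type estimate for triangular truncation (see Gohberg and Krein, 1970). We include a short proof.

**Lemma 3.1.** *For every $j\ge1$, $\sigma_j\le4n/j$.*

*Proof.* Let $j\le n$, $t=1/\sigma_j$ and $R=(M^{-1}+tI)^{-1}$. By (2.1), $M^{-1}+M^{-T}$ is positive definite, so

$$R+R^T=R^T(M^{-1}+M^{-T}+2tI)R\succeq2tR^TR.$$

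The matrix $R$ is triangular with diagonal entries $1/(1+t)$. Taking traces gives $\|R\|_F^2\le n/t$. On a subspace of dimension $j$ we have $\|M^{-1}v\|\le t\|v\|$, and hence $\|R^{-1}v\|\le2t\|v\|$. Thus $R$ has $j$ singular values at least $1/(2t)$, and $j/(4t^2)\le n/t$. □

The next lemma limits how nearly parallel the successive errors can be.

**Lemma 3.2.** *For every finite real sequence $(c_j)$,*

$$\Big\|\sum_jc_je_j\Big\|_H\le\|Me_0\|\Big(\sum_jc_j^2\Big)^{1/2}. \tag{3.1}$$

*Proof.* Let $v=\sum_jc_je_j$, $\tilde G=I-M^{-T}H$ and $v_j=\tilde G^jv$. The derivation of (2.3), with $M^T$ in place of $M$, gives $\sum_j\|v_j-v_{j+1}\|^2=\|v\|_H^2$. Since $HG=\tilde G^TH$,

$$v^THe_j=v_j^THe_0=(v_j-v_{j+1})^TMe_0.$$

Multiply by $c_j$, sum over $j$, and apply the Cauchy–Schwarz inequality. □

For an integer $h\ge1$, we separate each error into a moving average and a remainder:

$$\bar e_j=\frac1h\sum_{i=0}^{h-1}e_{j+i},\qquad w_j=e_j-\bar e_j=\sum_{i=0}^{h-1}\frac{h-1-i}{h}\,s_{j+i}. \tag{3.2}$$

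The coefficients in the last sum lie in $[0,1]$ and add up to $(h-1)/2$.

**Lemma 3.3.** *For all integers $k\ge1$ and $r\ge0$,*

$$kE_k\le(8r+16\sigma_{r+1})\,\|Me_0\|^2. \tag{3.3}$$

*Proof.* Normalize $\|Me_0\|=1$. By (2.3), some $K\ge1$ maximizes $kE_k$. We may assume that $E=E_K>0$. Let $J$ be the set of integers in $[K/2,K]$. Then $|J|\ge K/2$, and $E\le E_j\le2E$ for $j\in J$.

Take $h=\lceil4/E\rceil$ in (3.2). Let $X$ and $Y$ have the columns $w_j$ and $s_j$, $j\in J$. By (2.2),

$$\Gamma=X^TMY=(w_i^THe_j)_{i,j\in J}.$$

We estimate the trace of $\Gamma$ from both sides. Lemma 3.2 gives $\|\bar e_j\|_H\le h^{-1/2}\le\frac12\sqrt{E_j}$ for $j\in J$. Hence $w_j^THe_j\ge E_j/2$, and

$$\operatorname{tr}\Gamma\ge KE/4. \tag{3.4}$$

The same lemma, applied to each shift in (3.2), gives $\|\sum_ic_iw_i\|_H\le2(\sum_i c_i^2)^{1/2}$. Together with (3.1), this shows that $\|\Gamma\|\le2$. From (2.3) and (3.2),

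$$\|Y\|_F\le\sqrt{2E},\qquad\|X\|_F\le\frac{h-1}2\sqrt{2E},$$

so $\|X\|_F\|Y\|_F\le4$.

Write $M=M_1+M_2$ with $\operatorname{rank}M_1\le r$ and $\|M_2\|=\sigma_{r+1}$. Let $\Pi$ be the orthogonal projection onto the range of $X^TM_1Y$. Its rank is at most $r$, so

$$\operatorname{tr}\Gamma=\operatorname{tr}(\Pi\Gamma)+\operatorname{tr}\big((I-\Pi)X^TM_2Y\big)\le2r+4\sigma_{r+1}.$$

Comparison with (3.4) proves the lemma. □

**Lemma 3.4.** *If $a>0$ and $a\ge\|Me_0\|$, then*

$$\|e_k\|\le a\Big[5+2\log\Big(1+\frac{2kE_k}{a^2}\Big)\Big]. \tag{3.5}$$

*Proof.* By (2.3), the function $\Psi(z)=(1-z)\sum_{j\ge0}z^je_j$ is analytic on a neighbourhood of the closed unit disc. By (2.2),

$$\Big(M+\frac z{1-z}H\Big)\Psi(z)=Me_0\qquad(z\ne1).$$

On the unit circle, $\operatorname{Re}\frac z{1-z}=-\frac12$. By (2.1), the matrix on the left then has Hermitian part $I/2$. Therefore

$$\|\Psi(z)\|\le2a\qquad(|z|=1). \tag{3.6}$$

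The sum of the Taylor coefficients of $\Psi$ up to degree $j$ is $e_j$. Thus $\bar e_k$ is a de la Vallée Poussin mean. Averaging the Dirichlet kernels gives

$$\bar e_k=\frac1{2\pi}\int_{-\pi}^\pi\Psi(\mathrm e^{\mathrm i\theta})V(\theta)\,d\theta,\qquad V(\theta)=\frac{\sin(h\theta/2)\sin((2k+h)\theta/2)}{h\sin^2(\theta/2)}.$$

With $t=|\theta|/\pi$, we have $|V(\theta)|\le\min\{2k+h,\,1/t,\,1/(ht^2)\}$. Splitting the integral at $t=1/(2k+h)$ and $t=1/h$ gives

$$\|\bar e_k\|\le2a\,[2+\log(1+2k/h)].$$

By (2.3), (3.2) and the Cauchy–Schwarz inequality, $\|w_k\|^2\le(h-1)E_k/2$. If $E_k>0$, the choice $h=\lceil a^2/E_k\rceil$ gives (3.5). If $E_k=0$, then $e_k=0$. □

## 4 Examples Built from Two Dimensional Subspaces

We show that one sweep can imitate a diagonal unitary matrix combined with a weak damping of rank one.

Let $u,w$ be orthonormal complex vectors, and let $b_0,\dots,b_m$ be unit vectors in their span, with $b_0=b_m=u$. Choose a unit vector $a_j$ in this plane orthogonal to $b_j$. We call the columns $a_1,\dots,a_m$, placed in consecutive blocks, a *chain on $u$*.

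The projection $I-a_ja_j^*$ acts as $b_jb_j^*$ on the plane and as the identity on its orthogonal complement. Suppose that the component of $y$ in the plane is $\xi u$. The chain replaces it by $\zeta\xi u$, where

$$\zeta=\prod_{j=1}^mb_j^*b_{j-1}. \tag{4.1}$$

By (2.4), the $m$ error coordinates of the chain change by $-\xi q$, for a vector $q$ independent of $\xi$. Pythagoras' theorem gives

$$\|q\|^2=1-|\zeta|^2. \tag{4.2}$$

We use two kinds of chains. One is a slow real rotation, similar to the planar examples of Oswald and Zhou (2017) and Evron et al. (2022). The other uses the fact that a closed sequence of complex projections produces a phase, which goes back to Pancharatnam (1956).

**Lemma 4.1.** *Let $p\ge32$ and $0<\gamma\le1/p$. Let $u\in\mathbb C^\nu$ be a unit vector, and let $U=\operatorname{diag}(\mathrm e^{\mathrm i\theta_l})$ with $|\theta_l|\le\omega\le\pi$. Suppose that the integer $m\ge4$ satisfies $m\lceil\nu/d\rceil\le p/4$. Then there is a matrix $T$ with*

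$$\|T\|\le1,\qquad\|T-U(I-\gamma uu^*)\|\le4\omega/m, \tag{4.3}$$

*such that, for all $k\ge1$,*

$$\Delta(p,d,k)\ge\frac{p\gamma}{64}\Big|\sum_{j<k}u^*T^ju\Big|,\qquad F(p,d,k)\ge\frac{p^2\gamma}{8192}\|T^ku\|^2. \tag{4.4}$$

*Proof.* Each chain below has its own auxiliary vector $w$, orthogonal to $\mathbb C^\nu$ and to all other auxiliary vectors.

*The damping chain.* Let $\ell=\lfloor p/16\rfloor$, so that $\ell\ge2$ and $\ell\ge p/32$. For $0<\alpha\le1/\ell$, let $\phi_0,\dots,\phi_{4\ell}$ move in steps of size $\alpha$ from $0$ to $\ell\alpha$, then to $-\ell\alpha$, and back to $0$. Put

$$a_j=u\sin\phi_j+w\cos\phi_j,\qquad b_j=u\cos\phi_j-w\sin\phi_j.$$

Here $\zeta=\cos^{4\ell}\alpha$. At $\alpha=1/\ell$ we have $1-\zeta\ge1-\mathrm e^{-2/\ell}\ge1/\ell$. We can therefore choose $\alpha$ so that $\zeta=1-\gamma$. Then $\gamma\le2\ell\alpha^2$, and $\|q\|^2\ge\gamma$ by (4.2).

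Let $\Sigma=\sum_{j=1}^{4\ell}\sin^2\phi_j$. Give column $a_j$ the initial error $\sin\phi_j/\Sigma$, and set all other initial errors to zero. Since $\phi_{j+2\ell}=-\phi_j$, we have $Ae_0=u$. Since $|\phi_j|\le1$ and $\sum_j\phi_j^2\ge\frac43\ell^3\alpha^2$,

$$\|e_0\|^{-2}=\Sigma\ge\frac{\ell^3\alpha^2}2\ge\frac{\ell^2\gamma}4\ge\frac{p^2\gamma}{64^2}. \tag{4.5}$$

*The phase chains.* Let $v$ be a coordinate vector of $\mathbb C^\nu$ and $0\le\theta\le\pi$. On the span of $v$ and its auxiliary vector, take a unitary map $R$ with eigenvalues $1$ and $\mathrm e^{-2\pi\mathrm i/m}$. Choose its eigenvectors so that the corresponding components of $v$ have squared moduli $1-\eta$ and $\eta$. The vectors $b_j=R^jv$ define a chain on $v$ with

$$\zeta=(1-\eta+\eta\,\mathrm e^{2\pi\mathrm i/m})^m.$$

Choose $\eta\in[0,1]$ so that the number in parentheses has argument $\theta/m$. It lies on the chord from $1$ to $\mathrm e^{2\pi\mathrm i/m}$, so its modulus is

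$$\frac{\cos(\pi/m)}{\cos((\pi-\theta)/m)}\ge\exp\Big(-\frac\theta m\tan\frac\pi m\Big).$$

As $\tan(\pi/m)\le4/m$, we obtain $|\zeta-\mathrm e^{\mathrm i\theta}|\le4\theta/m$. Complex conjugation handles negative $\theta$.

Construct one such chain for each $\theta_l$, and place these chains after the damping chain. They lie in mutually orthogonal planes, so $d$ of them can share the same $m$ blocks. The number of real blocks needed is $2(4\ell+m\lceil\nu/d\rceil)\le p$.

A sweep maps $y\in\mathbb C^\nu$ to $Ty$, where $T=\operatorname{diag}(\zeta_l)(I-\gamma uu^*)$. This matrix satisfies (4.3). After $k$ sweeps, $y=T^ku$, and the error coordinates of the damping chain have changed by $-q\sum_{j<k}u^*T^ju$. Now (4.4) follows from (4.5). □

It remains to choose the phases. Spreading them out moves most of $y$ away from the damped direction for a long time. Giving the positive and negative frequencies opposite parities also produces a logarithm. This second device is modelled on Fejér's bounded trigonometric polynomials with large partial sums (see Zygmund, 1959).

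For integers $N\ge1$ and $k\ge32N$, define

$$\mathcal L=\{1,3,\dots,2N-1\}\cup\{-2,-4,\dots,-2N\},\qquad\delta=\pi/k,$$

$$U=\operatorname{diag}(\mathrm e^{\mathrm il\delta})_{l\in\mathcal L},\qquad u=(2N)^{-1/2}(1,\dots,1)^T. \tag{4.6}$$

**Lemma 4.2.** *There is an absolute constant $\varepsilon\in(0,1/8]$ such that, if $\gamma/(1-\gamma)=\varepsilon N/k$ and $T_0=U(I-\gamma uu^*)$, then*

$$\|T_0^ku\|^2\ge\frac12,\qquad\gamma\Big|\sum_{j<k}u^*T_0^ju\Big|\ge\frac\varepsilon{8\pi}\log(1+N). \tag{4.7}$$

*Proof.* Let $0<\varepsilon\le1/8$. The constants $c,C$ in this proof do not depend on $\varepsilon$. Put $\gamma'=\varepsilon N/k$, so that $\gamma\le\gamma'\le2\gamma$, and let

$$\tau_j=u^*U^ju,\qquad t_j=u^*T_0^ju.$$

The sequence $\tau_j$ has period $2k$. The elements of $\mathcal L$ are distinct modulo $2k$, so

$$\sum_{j<2k}|\tau_j|^2=k/N. \tag{4.8}$$

By induction, $T_0^ju=U^ju-\gamma\sum_{i<j}t_iU^{j-i}u$. Hence $t_j=\tau_j-\gamma\sum_{i<j}t_i\tau_{j-i}$. For $|z|<1$ this gives

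$$\gamma\sum_{j\ge0}t_jz^j=\frac{\psi(z)}{1+\psi(z)},\qquad\psi(z)=\gamma'\sum_{j\ge0}\tau_jz^j=\frac\varepsilon{2k}\sum_{l\in\mathcal L}\frac1{1-z\mathrm e^{\mathrm il\delta}}. \tag{4.9}$$

Note that $\operatorname{Re}\psi\ge0$, so $|1+\psi|\ge1$.

By Parseval's identity, multiplication by $1/(1+\psi)$ does not increase the $\ell^2$-norm of a sequence of Taylor coefficients. The first $k$ coefficients of the product depend only on the first $k$ terms of that sequence. Thus $\gamma^2\sum_{j<k}|t_j|^2\le\gamma'^2k/N$, and

$$\|T_0^ku\|^2=1-(2\gamma-\gamma^2)\sum_{j<k}|t_j|^2\ge1-4\varepsilon\ge\tfrac12.$$

For the second estimate, write $\psi/(1+\psi)=\psi-\psi^2/(1+\psi)$. The sum of the first $k$ coefficients of a power series is the coefficient of $z^{k-1}$ in that series divided by $1-z$. Cauchy's formula on the circle $z=\mathrm e^{-\delta+\mathrm i\theta}$, where $|1-z|\ge c(\delta+|\theta|)$, therefore gives

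$$\Big|\gamma\sum_{j<k}t_j-\gamma'\sum_{j<k}\tau_j\Big|\le C\int_{-\pi}^\pi\frac{|\psi(\mathrm e^{-\delta+\mathrm i\theta})|^2}{\delta+|\theta|}\,d\theta. \tag{4.10}$$

By Parseval's identity, (4.8) and periodicity, the integral of $|\psi|^2$ is at most $C\varepsilon^2N/k$. The range $|\theta|>N\delta$ thus contributes at most $C\varepsilon^2$ to (4.10).

Now let $\theta=x\delta$ with $|x|\le N$, and put $\chi(t)=1/(1-\mathrm it)$. The numbers $s=\delta(1-\mathrm i(x+l))$ have modulus at most one, and $1/(1-\mathrm e^{-s})-1/s$ is bounded for $0<|s|\le1$. Consequently

$$\psi(\mathrm e^{-\delta+\mathrm i\theta})=\frac\varepsilon{2\pi}\sum_{l\in\mathcal L}\chi(x+l)+O(\varepsilon).$$

Divide $[-2N,2N]$ into $2N$ closed intervals of length two. Taken in increasing order, the elements of $\mathcal L$ lie in the successive intervals. Hence

$$\Big|\sum_{l\in\mathcal L}\chi(x+l)-\frac12\int_{x-2N}^{x+2N}\chi(t)\,dt\Big|\le\int_{\mathbb R}|\chi'(t)|\,dt=\pi.$$

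An antiderivative of $\chi$ is $\mathrm i\log(1-\mathrm it)$. Since $|x|\le N$, the integral of $\chi$ above has modulus at most $\pi+\log3$. We conclude that $|\psi|\le C\varepsilon$ for $|\theta|\le N\delta$. The right side of (4.10) is therefore at most $C\varepsilon^2\log(1+N)$.

Finally, $\sum_{j<k}\mathrm e^{\mathrm ijl\delta}=(1-(-1)^l)/(1-\mathrm e^{\mathrm il\delta})$ vanishes for the negative elements of $\mathcal L$. Using $\cot t\ge1/(2t)$ for $0<t\le1$, we find

$$\operatorname{Im}\Big(\gamma'\sum_{j<k}\tau_j\Big)=\frac\varepsilon{2k}\sum_{i=1}^N\cot\frac{(2i-1)\delta}2\ge\frac\varepsilon{2\pi}\sum_{i=1}^N\frac1{2i-1}\ge\frac\varepsilon{4\pi}\log(1+N).$$

A sufficiently small absolute $\varepsilon$ now gives (4.7). □

When Lemma 4.1 is applied to (4.6), we have $\nu=2N$ and $\omega=2\pi N/k$. Both $T$ and $T_0$ have norm at most one, so

$$\|T^j-T_0^j\|\le\frac{8\pi Nj}{km}. \tag{4.11}$$

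The requirements $\gamma\le1/p$ and $k\ge32N$ both hold if $p\ge32$ and $k\ge pN$.

## 5 Worst-case convergence of the Gauss–Seidel method

**Theorem 5.1.** *Let $p\ge2$, $d\ge1$, $k\ge1$ and $n=pd$. For the Gauss–Seidel method on the problems (1.1)–(1.2),*

$$D(p,d,k)\asymp\begin{cases}\sqrt{pk},&k\le p,\\[2pt] p\log\big(1+\min\{k/p,\,p\}\big),&k\ge p,\end{cases} \tag{5.1}$$

*and*

$$F(p,d,k)\asymp\min\Big\{p,\ \frac{p^2\min\{p,\sqrt n\}}k\Big\}. \tag{5.2}$$

*In particular, (1.5) holds. Explicit upper bounds are*

$$\|x_k-x^*\|\le p\,[5+2\log(1+32p)]\,\|x_0-x^*\|, \tag{5.3}$$

$$f(x_k)-f(x^*)\le\frac{p^2\min\{8p,\,23\sqrt n\}}k\,\|x_0-x^*\|^2. \tag{5.4}$$

*Proof.* *Upper bounds.* Apply Lemma 3.3 with $r=0$ and with $r=\lfloor\sqrt{8n}\rfloor$. Together with $\|M\|\le p$ and Lemma 3.1, this gives (5.4). Also $E_k\le E_0\le p\|e_0\|^2$, which completes the upper bound in (5.2).

With $a=p\|e_0\|$, these estimates show that $kE_k/a^2\le\min\{k/p,16p\}$. Lemma 3.4 then gives (5.3), and the upper bound in (5.1) for $k\ge p$. For $k\le p$, (2.3) gives

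$$\|e_k\|\le\|e_0\|+\sqrt{kE_0}\le(1+\sqrt{pk})\|e_0\|.$$

*Lower bound for $F$.* Let $Q=\min\{p,\sqrt n\}$. If $Q<800$, then $p<800^2$, and (2.5) suffices. Otherwise put $N=\lfloor Q/800\rfloor$ and $m=100N$. Then

$$m\lceil2N/d\rceil\le200N^2/d+100N\le p/4.$$

For $k\ge pN$, Lemmas 4.1 and 4.2 apply. By (4.11),

$$\|T^ku\|\ge2^{-1/2}-8\pi/100>0.4.$$

Since $\gamma\ge\varepsilon N/(2k)$, (4.4) yields $F\ge cp^2N/k$. For $k<pN$, the monotonicity of $f(x_k)$ gives $F(p,d,k)\ge F(p,d,pN)\ge cp$. As $N\ge Q/1600$, this proves (5.2).

*Lower bound for $D$.* By (2.6), it is enough to bound $\Delta$ from below. For $p\ge32$, apply Lemma 4.1 with $\nu=1$, $\omega=0$, $m=4$ and $\gamma=1/p$. It gives $\Delta\ge\frac p{64}[1-(1-1/p)^k]$. For $1\le p<32$, the matrix $H=I$ gives $\Delta\ge1$. Hence

$$\Delta(p,d,k)\ge cp\qquad(k\ge p\ge1). \tag{5.5}$$

If $k\le p$, then (2.7) with $p'=k$ and $t=\lfloor p/k\rfloor$ gives $\Delta\ge c\sqrt{pk}$.

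If $k\ge p$, put $N=\lfloor\min\{k/p,\ p^{1/3}/20\}\rfloor$, so that

$$\min\{k/p,p\}\le8000(1+N)^3. \tag{5.6}$$

If $N=0$, (5.5) suffices. Otherwise $p\ge8000$ and $k\ge pN$. Take $m=1000N^2$, for which $m\lceil2N/d\rceil\le2000N^3\le p/4$. By (4.11),

$$\gamma\sum_{j<k}\|T^j-T_0^j\|\le\frac{4\pi\varepsilon N^2}m\le\frac\varepsilon{16\pi}\log2.$$

Now (4.4) and (4.7) give

$$\Delta\ge\frac{\varepsilon p}{1024\pi}\log(1+N).$$

In view of (5.6), this proves (5.1). □

The first consequence is a linear rate in the 2-norm whose prefactor does not contain $\sqrt\kappa$.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, let $\lambda$ be the smallest eigenvalue of $H$. Then*

$$\|x_k-x^*\|\le C\,p\log p\;\mathrm e^{-\lambda k/(2p^2)}\,\|x_0-x^*\|.$$

*The order $p\log p$ of the prefactor cannot be reduced.*

*Proof.* Let $j=\lceil p^2/\lambda\rceil$. Since $\lambda\le1$, we have $j\le2p^2/\lambda$. For $k<j$, use (5.3). For $k\ge j$, (5.4) gives $E_j\le16p\lambda\|e_0\|^2$, and then (2.3) gives

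$$\|e_k\|^2\le E_k/\lambda\le16p\,\mathrm e^{2-\lambda k/p^2}\|e_0\|^2.$$

The last assertion follows from (5.1). □

The theorem also determines the dependence on the largest eigenvalue, up to logarithms.

**Corollary 5.3.** *Let $2\le\Lambda\le n$. Let $F_\Lambda$ be the supremum defining $F(n,1,k)$, restricted to $\|H\|\le\Lambda$, and put*

$$B=\min\Big\{\Lambda,\ \frac{\Lambda^2\min\{\Lambda,\sqrt n\}}k\Big\}.$$

*Then $cB\le F_\Lambda\le CB\log^3n$.*

*Proof.* Repeated bisection writes $M-I$ as a sum of $\lceil\log_2n\rceil$ matrices, each consisting of submatrices of $H$ with disjoint rows and disjoint columns. This gives the familiar estimate $\|M\|\le C\Lambda\log n$ (see Oswald, 1994). The upper bound follows from Lemmas 3.1 and 3.3 and from $E_k\le\Lambda\|e_0\|^2$.

For the lower bound, take $p=\lfloor\Lambda\rfloor$ and $d=\lfloor n/p\rfloor$, so that $pd\ge n/2$. Under (1.2), a block sweep coincides with a coordinate sweep, and $\|H\|\le p$. Apply (5.2) and append an identity matrix to reach dimension $n$. □

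Finally, consider a consistent system $A_i^Ty=\beta_i$, $i=1,\dots,p$, in any number of unknowns, where each $A_i$ has $d$ orthonormal columns. One cycle of the Kaczmarz method projects onto the $p$ solution sets in turn. Let $y_k$ be the point after $k$ cycles, and $y^*$ the solution nearest to $y_0$.

**Corollary 5.4.** *For $p\ge2$ and $d,k\ge1$, the supremum over all such systems and all $y_0\ne y^*$ satisfies*

$$\sup\frac{\sum_{i=1}^p\|A_i^Ty_k-\beta_i\|^2}{\|y_0-y^*\|^2}=2F(p,d,k)\asymp\min\Big\{p,\ \frac{p^2\min\{p,\sqrt{pd}\}}k\Big\}.$$

*Proof.* Let $P=(I-A_pA_p^T)\cdots(I-A_1A_1^T)$. The vector $y_0-y^*$ ranges over the column space of $A$, and $A^TP^k$ vanishes on its orthogonal complement. For fixed $A$, the supremum is therefore $\|A^TP^k\|^2=\|(P^T)^kA\|^2$. By (2.4), this equals $\|H^{1/2}G^k\|^2$ for the problem with the blocks in reverse order. Now take the supremum over $A$. □

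Division by $p$ gives the worst-case forgetting, in the sense of Evron et al. (2022), for $p$ linear tasks of rank at most $d$ after $k$ cycles. For $d\ge p$ its order is $\min\{1,p^2/k\}$, so the upper bound of Swartworth et al. (2023) is sharp. For tasks of rank one, the order is $\min\{1,p^{3/2}/k\}$.

## 6 Discussion

Steepest descent and the Gauss–Seidel method both use exact line searches, and one step of the former costs about as much as one sweep of the latter. On quadratics with unit diagonal, both keep the 2-norm error bounded independently of the condition number. The worst growth factor is $1$ for steepest descent and of order $n\log n$ for Gauss–Seidel. For $k\ge n^{3/2}$, the worst objective error of Gauss–Seidel exceeds the bound (1.3) by a factor of order $n^{3/2}$.

Part of this loss comes from oscillation and is removed by averaging. Let $d=1$ and $\bar x_k=\frac1k\sum_{j<k}x_j$. Inequality (3.6) with the positivity of the Fejér kernel, and Lemma 3.2, give respectively

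$$\|\bar x_k-x^*\|\le2n\|x_0-x^*\|,\qquad f(\bar x_k)-f(x^*)\le\frac{n^2}{2k}\|x_0-x^*\|^2.$$

Thus, although $f(x_k)$ decreases monotonically, for $k\ge n^{3/2}$ the average has a better worst case than the last iterate. It gains at least the order $\log n$ in distance and the order $\sqrt n$ in objective value.

Our examples depend on $k$, and the absolute constants in the lower bounds are small and have not been optimized. The best constants remain open, as does the exact power of the logarithm in Corollary 5.3.
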